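\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{titlesec}
\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection}{1em}{}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\hatt}{\widehat}
\newcommand{\E}{\mathrm{E}\,}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\begin{center}
{\Large\bf Estimating the noise level among many jumps:\\
minimax rates for grids, jittered grids\\[2pt]
and other randomly shifted designs}\\[0.8em]
{\small\sc Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Activity in imaging data is detected by thresholds set in units of the noise
level, which has to be estimated with the signal present. In stylised form,
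one needs the standard deviation $\sigma$ of the errors in
$y_i=m(x_i)+\eps_i$, $i=1,\ldots,n$, where $m$ is a step function known to
have at most $s$ jumps, of any heights and spacings. \citet{CH} showed that
quantiles of the $|y_{i+1}-y_i|$ withstand $o(\sqrt n)$ jumps. We find what
the best estimator can do, for every $s$, and how this depends on where the
observations are taken. The design lies on a circle, has a uniformly random
starting point, and obeys two conditions, which ask for stable gap counts
and exclude heavy clustering. For normal noise the minimax relative error is
then, up to constant factors in the error and in $s$, the smallest $\rho$,
capped at one, with
\[
\rho\int_0^\infty \log_+\{\rho^2N(h\wedge s^{-1})\}\,h^{-2}\,dh\ge s,
\]
where $N(h)$ is the expected number of gaps of length at most $h$. For
independent uniform design points this gives $n^{-1/2}+(s/n^2)^{1/3}$, so
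that $o(n^2)$ jumps can be tolerated, whereas a grid fails at $n$ jumps. For
such points the same rate holds for unknown noise with a bounded standardised
sixth moment, and we find the exact rate under each weaker moment condition of
order above two. We also obtain the rate for images, with independent uniform
points and normal noise.
\end{abstract}

\section{Introduction}

Consider a noisy recording whose mean level stays put for a while, jumps,
stays put again, and so on. The jumps may be very many, of any size, and
arbitrarily close to each other. How accurately can the noise level be
determined, and does it matter when the observations are taken?

To make this precise, let
\begin{equation}
y_i=m(x_i)+\eps_i\quad\text{for }i=1,\ldots,n,
\label{eq:model}
\end{equation}
with $m$ a step function having at most $s$ jumps, and with i.i.d.\ errors of
mean zero and variance $\sigma^2$, independent of the $x_i$. Prompted by the
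calcium imaging software of \citet{Wang}, \citet{CH} study estimators which
divide the $p$ quantile of the absolute differences $w_i=|y_{i+1}-y_i|$ by a
constant $c_p$. They derive the limit distributions for normal errors,
recommend $p=0.75$, and observe that $o(\sqrt n)$ jumps leave the limits
intact. What can be done with more jumps, or without normality, is the subject
of the present paper.

There are three relevant lines of earlier work. The lag regression estimators
of \citet{MS} and \citet{HNX} are unbiased if every flat piece holds at least
two observations, but their risk grows with the jump heights. Without such a
spacing condition, and with a fixed design, the problem is close to that of
estimating the variance in a normal sample with $s$ nonzero means. The minimax
rate there is
\begin{equation}
\frac1{\sqrt n}+\frac{s}{n\log(e+s^2/n)},
\label{eq:sparse}
\end{equation}
as shown by \citet{CCNT} and, for all $s<n/2$, by \citet{KG}, with
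characteristic function methods going back to \citet{JC}. The logarithm is a
reward for knowing the noise to be normal. Finally, for continuous $m$, a
random design is known to help, because some of its points fall very close
together. Estimators using such pairs are in \citet{MSW} and \citet{RLTV}, and
\citet{SGWH} found the minimax rates over univariate H\"older classes; see
\citet{AL} and \citet{DMRW} for recent progress in higher dimensions. These
results are for independent design points. The wider idea of sampling
irregularly is old, both against aliasing \citep{SS} and in geostatistics
\citep{DL}.

To our knowledge the minimax rate for step functions has been unknown even for
independent uniform points. In Section~\ref{sec:main} we give one formula for
it, under normal noise, valid for all randomly shifted designs that satisfy
two conditions on their gaps. The grid returns (\ref{eq:sparse}). For $s\ge
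\sqrt n$, a jittered grid gives $(s^2/n^3)^{1/4}$ and independent points give
$(s/n^2)^{1/3}$, as long as these are below one, with no logarithmic factors.
In general no single scale of gaps decides the answer, which is an integral
over all scales.

Both halves of the proof therefore use many scales at once. The estimator of
Section~\ref{sec:upper} assigns a different range of jump heights to each
scale of gaps, so that a jump is paid for only once. The lower bound of
Section~\ref{sec:lower} stacks layers of random steps, each wider layer
cancelling the traces left by the previous one. These two constructions are
what we believe to be new in the proofs. Their ingredients are borrowed: close
pairs and deconvolution from the papers above, moment matching by duality from
\citet{LNS}, and the inversion of one-sided tests as in \citet{CDRV}.

In Section~\ref{sec:quantile} we show that for jittered and independent points
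the quantile estimator attains the optimal rate once it is confined to the
shortest gaps, and we treat images. In Section~\ref{sec:nonnormal} normality
is replaced by a moment condition, and some concluding comments are given.

\section{The best possible accuracy under normal noise}
\label{sec:main}

We place $n\ge3$ observations on a circle of circumference one, with indices
read cyclically. A step function on an interval becomes one on the circle at
the cost of one more jump. A \emph{design} is given by nonnegative gaps
$g_1,\ldots,g_n$, fixed or random, with sum one. The first point $x_1$ is
uniform and independent of the gaps, and $x_{i+1}=x_i+g_i$. The random start
keeps the signal from being tuned to the design; without it, any $n$ fixed
distinct points would be equivalent to a grid.

Let $\hatt N(h)$ be the number of gaps $g_i\le h$, and $N(h)=\E\hatt N(h)$.
This function is nondecreasing and right-continuous, and $N(2/n)\ge n/2$. For
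some $B\ge1$ we assume the following.
\begin{itemize}
\item[(D1)] $\Var\hatt N(h)\le BN(h)$ for all $h\ge0$.
\item[(D2)] For $h\le1/(Bn)$ and integers $k\ge B$, the expected number of $i$
with $g_i+\cdots+g_{i+k-1}\le h$ is at most $n\{N(h)/n\}^{k/B}$.
\end{itemize}
Both hold trivially for \emph{every} fixed pattern of gaps which puts at most
$B$ points in any closed arc of length $1/n$, repeated points included. Random
examples follow below.

Until Section~\ref{sec:nonnormal} the errors are $\Nor(0,\sigma^2)$. Fix
$\alpha\in(0,\frac14]$. The minimax relative error $R(s)$ is the infimum of
the $\rho$ for which some estimator, using all the $(x_i,y_i)$ and the value
of $s$, has
\[
P(|\hatt\sigma/\sigma-1|\le\rho)\ge1-\alpha
\]
for all $\sigma>0$ and all step functions with at most $s$ jumps. The choice
$\hatt\sigma=0$ shows that $R(s)\le1$. For real $s>0$, and with
$\log_+=\max(\log,0)$, define
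\begin{equation}
I_s(\rho)=\int_0^\infty\frac{\log_+\{\rho^2N(h\wedge s^{-1})\}}{h^2}\,dh,
\qquad
r(s)=1\wedge\inf\{\rho>0:\rho\,I_s(\rho)\ge s\}.
\label{eq:rate}
\end{equation}

\begin{theorem}
\label{thm:main}
Let the errors be normal and let the design satisfy (D1) and (D2). There are
positive constants $c$ and $C$, depending only on $B$ and $\alpha$, such that
for all $n\ge3$ and $s\ge1$,
\[
c\,r(cs)\le R(s)\le C\,r(Cs).
\]
The upper bound does not need (D2).
\end{theorem}

Below, $c$ and $C$ may change from line to line, and $\asymp$ means equality
up to such factors. The factors attached to $s$ can often be dropped. If
$\lambda\ge\sqrt2$ and $\lambda s\le n/2$, then $N(2/n)\ge n/2$ gives
$I_{\lambda s}(\lambda\rho)\ge I_s(\rho)$, and so $r(s)\le r(\lambda
s)\le\lambda r(s)$. Hence $R(s)\asymp r(s)$ for $s\le cn$. We also record two
immediate consequences of (\ref{eq:rate}):
\begin{equation}
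r(s)\ge n^{-1/2},\qquad\text{and}\qquad
r(s)\le\rho\ \text{ whenever }\rho^2N(\rho/s)\ge e .
\label{eq:simple}
\end{equation}

\emph{The grid.} With all $g_i=1/n$ we have the setting of \citet{CH}, a
sequence of means with at most $s$ changes. For $s\le n$ we find
$I_s(\rho)=n\log_+(n\rho^2)$, so $R(s)$ has the known order (\ref{eq:sparse})
for $s\le cn$. At $s=n$ every sequence of means is allowed and consistency is
lost. Thus the constant in front of $s$ cannot always be dropped.

\emph{Jittered and independent points.} Say that the design has \emph{gap
index} $\gamma>0$ if
\begin{equation}
B^{-1}\le\frac{N(h)}{n\min\{1,(nh)^\gamma\}}\le B\quad\text{for all }h>0,
\label{eq:index}
\end{equation}
and write $\nu=n(n/s)^\gamma$. Constants may now depend on $\gamma$. Under
(D1), (D2) and (\ref{eq:index}), for all $s\ge1$,
\begin{equation}
R(s)\asymp1\wedge\{n^{-1/2}+\nu^{-1/(\gamma+2)}\}.
\label{eq:power}
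\end{equation}
The upper bound comes from (\ref{eq:simple}). For the lower bound, use
$\int_a^\infty\log(h/a)h^{-2}\,dh=1/a$ to get $I_s(\rho)\le\gamma
n(B\rho^2n)^{1/\gamma}$. Then $\rho I_s(\rho)\ge s$ forces
$\nu\rho^{\gamma+2}\ge c$.

The jittered grid has $ng_i=1+u_{i+1}-u_i$, with independent $u_i$ uniform on
$[0,1]$. Here $N(h)=\frac12n(nh)^2$ for $h\le1/n$, so $\gamma=2$. Condition
(D1) holds by 1-dependence, and (D2) holds since two consecutive gaps add up
to at least $1/n$.

Independent uniform points have $N(h)=n\{1-(1-h)^{n-1}\}$, so $\gamma=1$. The
events $g_i>h$ are negatively correlated, as $(1-2h)_+\le(1-h)^2$, which gives
(D1). For $nh\le\frac12$ we have $N(h)/n\ge nh/2\ge(nh)^2$, and (D2) follows
from $P(g_1+\cdots+g_k\le h)\le(nh)^k\le\{N(h)/n\}^{k/2}$.

By (\ref{eq:power}), uniformly consistent estimation is possible if and only
if $s=o(n^{3/2})$ on the jittered grid, and if and only if $s=o(n^2)$ for
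independent points.

\emph{The $\sqrt n$ barrier.} Along any sequence of designs obeying (D1) and
(D2) with a common $B$, we have $R(s_n)=O(n^{-1/2})$ if and only if, for some
$C$ and all large $n$,
\[
N\bigl(C/(s_n\sqrt n)\bigr)\ge n/C .
\]
Sufficiency follows from (\ref{eq:simple}). Conversely, suppose
$r(cs_n)<\rho=C/\sqrt n<1$. The logarithm in (\ref{eq:rate}) is at most $2\log
C$, and it vanishes to the left of the first $a$ with $N(a)\ge n/C^2$. Hence
$cs_na\le2\rho\log C$. So the barrier met by \citet{CH} binds every estimator,
unless a positive fraction of the gaps are much shorter than average.

\emph{A design where many scales count.} Let $n$ be even and let the gaps come
in consecutive pairs with sum $2/n$. With $h_*=1/(n\sqrt{\log n})$, choose
them so that $N(h)=0$ for $h<h_*$ and $N(h)\asymp n^{(1+nh)/2}$ on
$[h_*,1/n]$. If $\rho$ is within a power of $\log n$ of $n^{-1/4}$, the
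logarithm in (\ref{eq:rate}) is asymptotic to $\frac12nh\log n$ on this
interval, so all its dyadic parts contribute equally. For $s=n^{3/4}$ we get
$R(s)\asymp n^{-1/4}/(\log n\,\log\log n)$.

\section{An estimator using all scales of gaps}
\label{sec:upper}

Here we prove the upper bound of Theorem~\ref{thm:main}. Write
$\Delta_i=m(x_{i+1})-m(x_i)$, and let $Z$ denote a standard normal variable.
Given the gaps, each $x_i$ is uniform, so $\Delta_i\ne0$ with probability at
most $sg_i$. Applying this bound separately at each scale would lose a factor
equal to the number of scales. The following lemma avoids that loss.

\begin{lemma}
\label{lem:once}
Let $m$ be a step function on the circle with at most $s$ jumps. Let the
$h_j>0$ be such that any two differ by a factor of at least two, and let $0\le
u_j\le h_j$. If the functions $\Psi_j\ge0$ satisfy $\Psi_j(0)=0$ and
$\sum_j\Psi_j\le1$, then
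\[
\sum_j\frac1{h_j}\int\Psi_j\bigl(m(x+u_j)-m(x)\bigr)\,dx\le6s .
\]
\end{lemma}

\begin{proof}
Unless $m$ is constant, the circle consists of at most $s$ maximal arcs of
constancy. A pair $(j,x)$ contributes only if $x$ and $x+u_j$ lie in different
arcs. Charge it to the shorter of these two, breaking ties in any fixed way,
and consider an arc of length $\ell$.

For each $j$, the $x$ charged to this arc have measure at most $2\ell$. The
indices with $h_j\ge\ell$ therefore contribute at most
$2\ell\sum_{h_j\ge\ell}h_j^{-1}\le4$.

If $h_j<\ell$, all arcs lying strictly between $x$ and $x+u_j$ are shorter
than $\ell$. The other arc is then the first one of length at least $\ell$ to
the right of ours, or the first such to the left. In each of these two cases
the increment of $m$ has a value $\Delta$ not depending on $(j,x)$, and the
$x$ concerned have measure at most $u_j\le h_j$. Each case contributes at most
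$\sum_j\Psi_j(\Delta)\le1$.
\end{proof}

By linearity, each $u_j$ may be replaced by an average over the gaps $g_i\le
h_j$, which is how the lemma will be used.

Let $G_h$ be the empirical distribution function of the $w_i$ with $g_i\le h$.
A bar denotes expectation given all the $x_i$. The $w_i$ can be split into
three classes, each consisting of conditionally independent variables. For a
class of size $k$, symmetrisation and Doob's inequality bound the expected
supremum of the centred counting process by $4\sqrt k$. Thus, given the design
and for any error distribution,
\begin{equation}
\E\sup_t|G_h(t)-\bar G_h(t)|\le7\,\hatt N(h)^{-1/2}.
\label{eq:dkw}
\end{equation}

\emph{Counting the small increments.} Let $F(x)$ be proportional to
$\int_{|x|}^\infty t^{-7}\sin^8(t/8)\,dt$, with $F(0)=1$. This function
decreases strictly in $|x|$, has $F''(0)<0$, and is $O(|x|^{-6})$. Its Fourier
transform $F^*$ is continuously differentiable and, like that of $F'$,
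vanishes outside $[-1,1]$. For $T>0$ the even function
\[
\psi_T(x)=\frac1{2\pi}\int F^*(\omega)\,e^{T^2\omega^2/2}\cos(T\omega
x)\,d\omega
\]
satisfies $\E\psi_T(a+Z)=F(Ta)$. Its total variation is at most $Ce^{T^2}$, as
is seen by applying $\|f\|_1\le C(\|f^*\|_2+\|(f^*)'\|_2)$ to the derivative
of $\psi_T(x/T)$. For a candidate value $v$ of $\tau=2\sigma^2$, put
\[
Q_h(T,v)=\int\psi_T(w/\sqrt v)\,dG_h(w).
\]
For $v\le\tau$, and with $\eta=\tau/v-1$,
\begin{equation}
\bar Q_h(T,v)=\frac1{\hatt N(h)}\sum_{g_i\le h}
\mathrm E_Z\,F\bigl(T(\Delta_i/\sqrt v+\sqrt\eta\,Z)\bigr).
\label{eq:Qmean}
\end{equation}
Integration by parts and (\ref{eq:dkw}) give
\begin{equation}
\E\sup_{v>0}|Q_h(T,v)-\bar Q_h(T,v)|\le Ce^{T^2}\hatt N(h)^{-1/2}.
\label{eq:Qdev}
\end{equation}

\emph{Choosing the scales.} Let $M\ge4$ be a large constant, and
$\rho=3r(Ms)$. We may assume $\rho\le1/M$, since $R(s)\le1$. For $j\ge0$
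define
\begin{equation}
a_j=\min\{h\ge0:\rho^2N(h)\ge\exp(4^j)\},
\label{eq:aj}
\end{equation}
and keep those $j$ for which $a_j$ exists and is at most $1/(Ms)$. Where the
logarithm in $I_{Ms}(\rho/2)$ is positive, that in $I_{Ms}(\rho)$ exceeds one,
and both are at most $4\sum_j4^j1\{a_j\le h\}$. Since $\rho/2>r(Ms)$,
integration yields $\rho\sum_j4^j/a_j\ge Ms/2$.

Let $h_j$ be the smallest integer power of two that is at least
$\max\{a_j,\rho/(2s)\}$. Then $sh_j\le2/M$. Also $\rho\sum_j4^j/h_j\ge s$,
because either $h_0\le\rho/s$ or $h_j\le2a_j$ for all $j$. Let $J$ be the
first index for which $A=\sum_{j\le J}4^j/h_j$ has $\rho A\ge s$. If $J\ge1$
then $\rho4^{J-1}<sh_{J-1}$, so in all cases $\rho4^J\le8/M$. Consequently
\begin{equation}
s\le\rho A\le s+\rho4^J/h_J\le10/(Mh_J).
\label{eq:A}
\end{equation}
Among indices $j\le J$ with equal $h_j$ retain only the largest, and call the
resulting set $\cJ$. Then $\sum_{j\in\cJ}4^j/h_j\ge\frac34A$.

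\emph{The estimator.} With $T_j=2^{j-2}$, let
\[
S(v)=\sum_{j\in\cJ}\frac{Q_{h_j}(T_j,v)-Q_{h_j}(2T_j,v)}{h_j}
+\frac{1-Q_{h_J}(T_J,v)}{h_J},
\]
and define
\[
2\hatt\sigma^2=\inf\{v>0:S(v)\le\lambda\rho A\},
\]
with the constant $\lambda$ chosen below. We set $\hatt\sigma=0$ if the set is
empty or $S$ is undefined.

By (D1) and Chebyshev's inequality, $\hatt N(h_j)\ge N(h_j)/2$ for all $j\le
J$, except with probability at most $4B\rho^2\sum_j\exp(-4^j)\le4B/M^2$. We
argue given gaps with this property. As $(2T_j)^2=4^{j}/4$, (\ref{eq:Qdev}) and
(\ref{eq:aj}) give $\E\sup_v|S(v)-\bar S(v)|\le C\rho A$, with an absolute
constant $C$.

Next consider $v=\tau$. The functions
$\Psi_j(\Delta)=F(T_j\Delta/\sqrt\tau)-F(2T_j\Delta/\sqrt\tau)$ are
nonnegative, vanish at zero, and have sum at most one, by telescoping.
Lemma~\ref{lem:once} bounds the mean of the first part of $\bar S(\tau)$ by
$6s$, and the last term has mean at most $s$. So $\bar S(\tau)\ge0$ has mean
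at most $7s\le7\rho A$. By Markov's inequality there is a $\lambda$, depending
only on $\alpha$, such that with probability at least $1-\alpha/2$,
\begin{equation}
\sup_v|S(v)-\bar S(v)|+\bar S(\tau)\le\lambda\rho A .
\label{eq:good1}
\end{equation}
Let $f_j$ be the fraction of the gaps $g_i\le h_j$ which have $\Delta_i=0$.
Since $\E(1-f_j)\le2/M$, we have, with probability at least $1-4/M$,
\begin{equation}
f_J\ge\tfrac12\quad\text{and}\quad\sum_{j\in\cJ}f_j4^j/h_j\ge\tfrac38A .
\label{eq:good2}
\end{equation}

It remains to see that (\ref{eq:good1}) and (\ref{eq:good2}) make
$\hatt\sigma$ accurate. First, $S(\tau)\le\lambda\rho A$, so
$\hatt\sigma\le\sigma$. Next, let $v\le\tau$ have $S(v)\le\lambda\rho A$, so
that $\bar S(v)\le2\lambda\rho A$. By (\ref{eq:Qmean}) every gap contributes a
nonnegative amount to every term of $\bar S(v)$, and we may keep only the gaps
with $\Delta_i=0$. If $4^J\eta>1$, the last term and (\ref{eq:A}) give
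\[
\bar S(v)\ge\{1-\E F(Z/4)\}/(2h_J)\ge cM\rho A ,
\]
which is impossible once $M$ is large compared with $\lambda$. So
$4^J\eta\le1$. As $F(x)-F(2x)\ge cx^2$ for $|x|\le1$, we then have
\[
2\lambda\rho A\ge\bar S(v)\ge c\,\eta\sum_{j\in\cJ}f_j4^j/h_j\ge c\,\eta A .
\]
Thus $\eta\le C\rho$, and $\sigma^2/(1+C\rho)\le\hatt\sigma^2\le\sigma^2$. For
large $M$ the excluded events have total probability at most $\alpha$, and the
upper bound is proved.

\section{No estimator has a better rate}
\label{sec:lower}

We now prove the lower bound of Theorem~\ref{thm:main}, using the standard
argument with two priors. Suppose two models have error variances $1+\delta$
and $1$, with $\delta\le1$, and random signals independent of the design.
Suppose each signal has at most $s/10$ jumps in expectation, and the two laws
of the data are within $1/10$ in total variation. Then $R(s)\ge\delta/10$.
Otherwise we would obtain a test whose error probabilities add up to at most
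$2(\frac14+\frac1{10})<\frac9{10}$.

The building blocks are pairs of variables which are usually zero, yet seem to
differ by an $\Nor(0,\delta)$ term. Variables in a sum are independent. Let
$H$ be the Hellinger distance, with $H^2=\int(\sqrt p-\sqrt q)^2$; it
dominates total variation, and $H^2$ is at most the chi-squared divergence.
Write $H_k(V,V')$ for the distance between the laws of $V+Z/\sqrt k$ and
$V'+Z/\sqrt k$. It is nondecreasing in $k$, and $H_k(\Nor(0,\delta),0)\le
k\delta$. Put $k_0=\lceil24B\rceil$ and $b^2=e^{-4}/k_0$.

\begin{lemma}
\label{lem:pair}
For $0<\delta\le b^2$ and each integer $K\ge2$ there are variables $U^+$ and
$U^-$ such that, with $C$ depending only on $B$,
\begin{itemize}
\item[(a)] $P(U^\pm\ne0)\le C\delta K$;
\item[(b)] $H_{k_0}\bigl(U^+,\,U^-+\Nor(0,\delta)\bigr)\le C\delta e^{-K}$;
\item[(c)] $H_k(U^\pm,0)\le Ck\delta K\exp(kb^2K)$ for all $k\ge1$.
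\end{itemize}
\end{lemma}

\begin{proof}
The \emph{exact pair} $U^+\sim\Nor(0,\delta)$, $U^-=0$ satisfies (b) and (c)
for every $K$, and also (a) if $\delta K>1$. So let $\delta K\le1$, and
$L=b\sqrt K$. V.~A.~Markov's coefficient inequality \citep[Ch.~2]{Rivlin}
implies that a polynomial $p$ of degree at most $K$ has
$|p^{(l)}(0)|\le(K/L)^l\max_{[-L,L]}|p|$. On such polynomials, the functional
$p\mapsto\sum_{l\ge1}(-\delta/2)^lp^{(2l)}(0)/l!$ thus has norm at most
$\exp\{\delta K/(2b^2)\}-1\le C\delta K$. By the Hahn--Banach and Riesz
theorems it is given by a signed measure $\xi=\xi_+-\xi_-$ on $[-L,L]$, of
total mass zero, with $\|\xi\|\le C\delta K$. For $1\le l\le K$ the moments
$\xi_l$ of $\xi$ equal $\mu_l$, where $\mu_{2l}=(-\delta)^l(2l-1)!!$ and the
odd terms vanish. Note that $\mu_l^2\le l!\,\delta^l$.

Let $\beta=1/(1+\|\xi\|/2)$. Give $U^-$ the law with mass $\beta$ at zero plus
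$\beta\xi_+$, and $U^+$ the law with mass $\beta$ at zero plus
$\beta\,\xi_-*\Nor(0,\delta)$. Then (a) holds.

For (b), let $v=1/k_0+\delta$ and let $\phi_v$ be the $\Nor(0,v)$ density. The
two densities to be compared are $\beta(\phi_{v-\delta}+\xi_-*\phi_v)$ and
$\beta(\phi_v+\xi_+*\phi_v)\ge\beta\phi_v$. Expansion in Hermite polynomials
bounds their chi-squared divergence by
\[
\int\frac{(\phi_{v-\delta}-\phi_v-\xi*\phi_v)^2}{\phi_v}
=\sum_{l>K}\frac{(\mu_l-\xi_l)^2}{l!\,v^l}
\le2\sum_{l>K}\bigl\{(k_0\delta)^l+\|\xi\|^2(ek_0b^2)^l\bigr\}.
\]
This is at most $C\delta^2K^2e^{-3K}\le C\delta^2e^{-2K}$.

Claim (c) is trivial for $k\delta>\frac14$, as $H\le\sqrt2$. Otherwise, write
$U^\pm$ as zero with probability $\beta$ and as $V$ with probability
$1-\beta$, where $|V|\le L+\sqrt\delta\,|Z|$. With $V'$ an independent copy,
the chi-squared divergence is
\[
(1-\beta)^2(\E e^{kVV'}-1)\le(1-\beta)^2(\E e^{kV^2/2})^2
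\le2(1-\beta)^2e^{2kL^2}.\qedhere
\]
\end{proof}

\emph{The two priors.} Let $s'$ be a small constant times $s$, and
$\rho=r(s')/2$, so that $\rho I_{s'}(\rho)<s'$. Put $\delta=\theta\rho$, with
$\theta\le b^2$ a small constant, and $\Lambda=\log(n\rho^2)$. If
$\Lambda\le2$, take $m=0$ in both models; then $H^2\le n\delta^2\le
e^2\theta^2$, and we are done.

Let $\Lambda>2$, and define $a_j$ by (\ref{eq:aj}), with the present $\rho$,
for $4^j\le\Lambda/2$. These numbers are positive since $I_{s'}(\rho)$ is
finite, and at most $2/n$ since $N(2/n)\ge n/2$. Let $J$ be the first $j$ with
$4^{j+1}>\Lambda/2$ or $a_j>1/s'$. For $0\le j\le J$, let $h_j$ be the power
of two in $(a_j/(4B),a_j/(2B)]$. Then $h_0\le\cdots\le h_J\le1/(Bn)$, and
\begin{equation}
N(h_j)\le\rho^{-2}\exp(4^j),\qquad N(h_J)/n\le e^{-\Lambda/2}.
\label{eq:counts}
\end{equation}
Let $U_j^\pm$ be the pair of Lemma~\ref{lem:pair} for
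$K_j=8\cdot4^j\le4\Lambda$, except that $U_J^\pm$ is the exact pair if
$a_J>1/s'$. Either way the distance in (b) is at most $C\delta e^{-\Lambda}$
for $j=J$. Finally put $U_{-1}^\pm=0$, which satisfies the lemma with
$K_{-1}=2$.

Cut the circle into dyadic arcs of length $h_j$, called $j$-cells. These
partitions are nested. The signal is a sum of layers $j=0,\ldots,J$, layer $j$
being constant on each $j$-cell, with all heights independent and distributed
as follows:
\[
\begin{array}{lll}
\text{model 0:}&\text{error variance }1+\delta,&\text{heights }U_j^-+U_{j-1}^+;\\[2pt]
\text{model 1:}&\text{error variance }1,&\text{heights }U_j^++U_{j-1}^-.
\end{array}
\]
Layer $0$ crudely imitates the missing noise. Each later layer replaces the
previous imitation by a finer one. It needs more nonzero heights, but it is so
hard to detect that it may use wider cells, and hence few jumps.

A nonzero height causes at most two jumps. For each $h$, the sum of the $4^j$
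with $a_j\le h\wedge(1/s')$ is at most $\frac43$ times the logarithm in
$I_{s'}(\rho)$. Integrating, $\sum_{a_j\le1/s'}4^j/a_j\le\frac43I_{s'}(\rho)$.
By (a), these layers have at most $C\delta I_{s'}(\rho)\le Cs'$ jumps in
expectation. There is at most one further layer, with at most $2/h_J\le8Bs'$
jumps. So the expected number of jumps is at most $s/10$, if $s'/s$ is small
enough.

\emph{The distance between the models.} Given the design, different $J$-cells
carry independent data. The squared Hellinger distance between the joint laws
is therefore at most the expected sum of the squared distances for the
$J$-cells.

Within a $J$-cell we change one variable at a time, treating the errors of
model 0 as standard normal plus $\Nor(0,\delta)$. Replacing a term $V$, common
to $k'$ observations, by $V'$ moves the law by at most $H_{k'}(V,V')$. Indeed,
removing all terms other than $V$ and the standard normal errors can only
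increase the distance, and the mean of the $k'$ observations is then
sufficient. Let the $J$-cell hold $k\ge1$ points.

Suppose first that $k\le k_0$. Let $j$ be the first level at which two of the
points share a cell, with $j=J+1$ if $k=1$. In the layers below $j$, each point
has its own heights. Together with the extra noise, they add up in the two
models to
\[
\Nor(0,\delta)+U_{j-1}^-+\sum_{0\le i\le j-2}(U_i^++U_i^-)
\qquad\text{and}\qquad
U_{j-1}^++\sum_{0\le i\le j-2}(U_i^++U_i^-).
\]
By (b), exchanging these costs at most $C\delta\exp(-K_{j-1})$ per point. In a
layer $i\ge j$, the heights of both models can be changed into
$U_i^-+U_{i-1}^-+\Nor(0,\delta)$, at a cost of at most $C\delta\exp(-K_{i-1})$
per occupied cell. The distance for the $J$-cell is thus at most
$C\delta\exp(-2\cdot4^j)$ if $k\ge2$, and at most $C\delta e^{-\Lambda}$ if
$k=1$. For $j\le J$, at most $\hatt N(h_j)$ of the $J$-cells have this value
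of $j$. By (\ref{eq:counts}), the expected sum of squares is at most
\[
Cn\delta^2e^{-2\Lambda}+C\delta^2\sum_{j\le J}N(h_j)\exp(-4^{j+1})\le C\theta^2 .
\]

Suppose next that $k>k_0$. We then set all heights and extra noise terms to
zero, one at a time. By (c), this shows the distance to be at most
$Ck^2\delta\Lambda\exp(4kb^2\Lambda)$. By (D2) and (\ref{eq:counts}), the
expected number of $J$-cells with $k$ points is at most
$n\exp\{-(k-1)\Lambda/(2B)\}\le n\exp\{-k\Lambda/(4B)\}$. As $8b^2\le1/(8B)$
and $n\delta^2=\theta^2e^\Lambda$, these cells contribute at most
\[
C\theta^2\Lambda^2e^{\Lambda}\sum_{k>k_0}k^4\exp\{-k\Lambda/(8B)\}\le C\theta^2 ,
\]
where we used $k\Lambda/(8B)\ge2\Lambda+k/(12B)$ for $k>24B$.

Altogether $H^2\le C\theta^2$, with $C$ depending only on $B$. For small
$\theta$ we obtain $R(s)\ge\theta\,r(s')/20$, and Theorem~\ref{thm:main} is
proved.

\section{Quantile based estimators, for sequences and for images}
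\label{sec:quantile}

For designs with a gap index, a small change to the estimator of \citet{CH} is
enough. Let $G$ be the distribution function of $|\eps_2-\eps_1|$, with $p$
quantile $c_p\sigma$, for a fixed $p\in(0,1)$. Use only the gaps of length at
most $h$, and put
\[
\hatt\sigma_{p,h}=G_h^{-1}(p)/c_p .
\]
Here we may also allow fluctuations, adding to the step function any function
of total variation at most $s\sigma$. The probability
$P(|\Delta+\eps_2-\eps_1|\le t)$ is even in $\Delta$, with second derivative
bounded by $1/\sigma^2$, so it differs from $G(t)$ by at most
$\min(1,\Delta^2/\sigma^2)$. For $g_i\le h$ the mean of
$\min(1,\Delta_i^2/\sigma^2)$ is at most $2sh$, with $sh$ from the jumps and
$sh$ from the fluctuations. Given the gaps, (\ref{eq:dkw}) now yields
\begin{equation}
\E\sup_t|G_h(t)-G(t)|\le2sh+7\,\hatt N(h)^{-1/2}.
\label{eq:quant}
\end{equation}
Since $G$ has a positive density, and by (D1), the relative error of
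$\hatt\sigma_{p,h}$ is at most $C\{sh+N(h)^{-1/2}\}$ with probability at least
$1-\alpha$, whenever this bound is below a small constant. With $\rho$ the rate
(\ref{eq:power}), the choice $h=\rho/s$ makes the bound $C\rho$. For these
designs, then, the quantile estimator has the minimax rate, and the
fluctuations cost nothing in order.

A version not requiring $s$ is also available. Take the $w_i$ from the $2^l$
shortest gaps, for $2\le2^l\le n$, and compute their quantile at level
$p+z_l$, where $z_l^2=\frac32\,2^{-l}\log(2l^2/\alpha)$; levels above one give
$\infty$. Let $\hatt\sigma_*$ be the smallest of these quantiles, divided by
$c_p$. A shift can only make $w_i$ stochastically larger. Hoeffding's
inequality for three classes of independent variables \citep{Janson} therefore
bounds the chance that the $l$th quantile is below $c_p\sigma$ by
$\exp(-\frac23\,2^lz_l^2)=\alpha/(2l^2)$. So $\hatt\sigma_*$ is an upper
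confidence bound of level $1-\alpha$ for \emph{every} signal. Applying the
argument for (\ref{eq:quant}) with $2^l\asymp\rho^{-2}$ shows that its relative
overshoot is of order $\rho\sqrt{\log\log n}$ in probability, provided this
tends to zero.

The same arguments cover images. Let the $x_i$ be independent and uniform on
the unit torus of dimension $d$. Let $R_d(s)$ be the minimax relative error
over all measurable $m$ and all $\sigma$ with
\begin{equation}
\int\min\bigl[1,\{m(x+u)-m(x)\}^2/\sigma^2\bigr]\,dx\le s|u|
\quad\text{for all }u .
\label{eq:images}
\end{equation}
This includes piecewise constant images of any contrast whose edges have total
$(d-1)$-dimensional area at most $s$, and images of total variation at most
$s\sigma$.

\begin{theorem}
\label{thm:images}
For normal errors, independent uniform design points, $n\ge3$ and $s\ge1$,
\[
R_d(s)\asymp1\wedge\{n^{-1/2}+(s^d/n^2)^{1/(d+2)}\},
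\]
with constants depending only on $d$ and $\alpha$. The lower bound holds
already for the piecewise constant images with edge area at most $s$.
\end{theorem}

\begin{proof}
Call the right-hand side $\rho$. For the upper bound we may assume it small.
Cut the torus into dyadic cubes of side $h$, the largest with
$h\le\min(n^{-1/d},\rho/s)$. From each cube holding at least two points, take
the absolute difference of the first two responses. The number of such cubes
has mean of order $n^2h^d\ge c\rho^{-2}$, and variance at most its mean,
multinomial counts being negatively associated. Given their number, each
selected cube is uniformly distributed among all cubes, and its two points are
independent and uniform in it. By (\ref{eq:images}) the mean of
$\min(1,\Delta^2/\sigma^2)$ for such a pair is at most $2^d\sqrt d\,sh$. As in
(\ref{eq:quant}), the quantile estimator has relative error at most $C\rho$.

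For the lower bound, repeat Section~\ref{sec:lower} with cubes of side $h_j$
as cells, with $B=1$, and with $N(h)=n\min(1,nh^d)$; now $a_j\le n^{-1/d}$.
For $nh^d\le1$, the expected number of cubes with at least $k$ points is at
most $n\{N(h)/n\}^{k-1}$, which supplies both counts used there. Each of the
$h_j^{-d}$ cubes has boundary area at most $2dh_j^{d-1}$, so the bound on the
expected number of jumps becomes one on the expected edge area. We get
$R_d(s)\ge c\,r(cs)$. Finally $I_{s}(t)\le d(tn)^{2/d}$ for all $s,t>0$, which
with $r\ge n^{-1/2}$ gives $r(cs)\ge c\rho$.
\end{proof}

\section{Robustness against non-normal noise}
\label{sec:nonnormal}

The factor $c_p$ is tied to the normal distribution, so another estimator is
needed when the error law is unknown. We return to step functions on the
circle. Fix $q>2$ and $\kappa>\E|Z|^q$. Let $R^{(q)}(s)$ be the minimax
relative error when the error law, too, is arbitrary, subject to mean zero and
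$\E|\eps_i|^q\le\kappa\sigma^q$.

\begin{theorem}
\label{thm:moments}
Let the design satisfy (D1) and (D2) and have gap index $\gamma$. For $n\ge3$
and $s\ge1$, with $\nu=n(n/s)^\gamma$,
\[
R^{(q)}(s)\asymp1\wedge\bigl\{n^{-1/2}+\nu^{-1/(\gamma+2)}
+\nu^{-(1-2/q)/(\gamma+1)}\bigr\},
\]
with constants depending only on $B,\gamma,q,\kappa$ and $\alpha$.
\end{theorem}

The last term can be dropped for all $n$ and $s$ precisely when
$q\ge2\gamma+4$. For independent points, six moments are thus as good as
normality; for the jittered grid, eight are needed. The estimator below trusts
a difference of size $t$ only if it comes from a gap of length $O(t^{-2})$ times
the basic scale.

\emph{The upper bound.} Let $\rho$ be the stated rate, which we may assume
small. Let $J$ be the largest $j\ge0$ with $2^{j(2-q)}\ge\rho$, and
$h_j=\rho/(4^js)$. We claim that
\begin{equation}
N(h_j)\ge c\,2^{j(4-q)}/\rho^2\ge c\,4^j/\rho\quad\text{for }0\le j\le J .
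\label{eq:enough}
\end{equation}
With $t=2^j\le\rho^{-1/(q-2)}$, and by (\ref{eq:index}), it suffices to have
$n\rho^2\ge t^{4-q}$ and $\nu\rho^{\gamma+2}\ge t^{2\gamma+4-q}$. Both hold at
$t=1$. At $t=\rho^{-1/(q-2)}$ they say that $\rho^{q/(q-2)}$ is at least $1/n$
and at least $\nu^{-1/(\gamma+1)}$, which is true since $\nu\le n^{\gamma+1}$.
They hold in between by monotonicity. By (D1) and (\ref{eq:enough}), all $\hatt
N(h_j)\ge N(h_j)/2$ except with probability $C\rho$, and we condition on such
gaps.

Let $D_0=[0,1]$ and $D_j=(2^{j-1},2^j]$ for $j\ge1$. For a preliminary scale
$a$, put
\[
W(a)=\sum_{j=0}^J\frac1{\hatt N(h_j)}\sum_{g_i\le h_j}w_i^2\,1\{w_i/a\in D_j\}.
\]
Fix $a$ between $\sigma$ and a constant multiple of $\sigma$. Let $W_0(a)$ be
the same statistic computed from $|\zeta_i|$, where
$\zeta_i=\eps_{i+1}-\eps_i$, and write $\zeta=\zeta_1$. Only gaps with
$\Delta_i\ne0$ contribute to $W(a)-W_0(a)$. Their contribution to $W_0(a)$ has
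mean at most $sh_0\,\E\zeta^2=2\rho\sigma^2$. For their contribution to $W(a)$,
note that $w_i^2\le4^ja^2=a^2\rho/(sh_j)$ in the $j$th term.
Lemma~\ref{lem:once}, with $\Psi_j(\Delta)=1\{\Delta\ne0\}P(|\Delta+\zeta|/a\in
D_j)$, bounds its mean by $6\rho a^2$.

The mean of $W_0(a)$ differs from $2\sigma^2$ by
$\E\zeta^21\{|\zeta|>2^Ja\}\le C\sigma^22^{J(2-q)}\le C\rho\sigma^2$. Since
the $\zeta_i$ are 1-dependent and the $D_j$ are disjoint, (\ref{eq:enough})
gives
\[
\Var W_0(a)\le3\sum_j\frac{16^ja^4P(|\zeta|/a\in D_j)}{\hatt N(h_j)}
\le C\rho^2a^4\sum_j2^{jq}P(|\zeta|/a\in D_j)\le C\rho^2\sigma^4 .
\]
Hence $\E|W(a)-2\sigma^2|\le C\rho\sigma^2$.

It remains to supply $a$. By H\"older's inequality, $P(|\zeta|\ge\sigma)\ge
p_0=(4\kappa^{2/q})^{-q/(q-2)}$, while $P(|\zeta|>C_0\sigma)\le p_0/4$ for
$C_0^2=8/p_0$. For step functions, (\ref{eq:quant}) holds for any error law. So
$G_{h_0}^{-1}(1-p_0/2)$ lies in $[\sigma,C_0\sigma]$, except with probability
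$C\rho$. Round it up to a power of two, $\hatt a$, and set
$\hatt\sigma^2=W(\hatt a)/2$. There are boundedly many powers of two in
$[\sigma,2C_0\sigma]$, and Markov's inequality for each of them completes the
proof.

\emph{The lower bound.} Normal errors are allowed, so (\ref{eq:power}) gives
the first two terms. For the third, let $p=1\wedge\nu^{-1/(\gamma+1)}$, and let
$U$ take each of the values $\pm p^{-1/q}$ with probability $\theta p/2$, and
be zero otherwise. In model 0, $m=0$ and the errors are distributed as $Z+U$.
They have variance $1+\theta p^{1-2/q}$ and, for small $\theta$, satisfy the
moment condition by Minkowski's inequality. In model 1 the errors are standard
normal, and $m$ takes independent copies of $U$ on the dyadic cells of length
$h\in(p/(2s),p/s]$. It has at most $4\theta s$ jumps in expectation.

The data can be coupled to agree, unless some copy of $U$ belonging to a cell
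with two or more points is nonzero. There are at most $3\hatt N(h)$ such copies
in the two models together. The total variation distance is thus at most
$3\theta pN(h)\le3\theta B\nu p^{\gamma+1}\le3\theta B$. For small $\theta$,
the argument with two priors gives $R^{(q)}(s)\ge\theta p^{1-2/q}/10$, and
Theorem~\ref{thm:moments} is proved.

We close with what has not been shown. Our results give rates, and no attempt
has been made to find sharp constants. The estimators attaining these rates
exactly use the bound $s$. The lower bound of Theorem~\ref{thm:main} uses
(D2), and we do not claim the formula for designs with large tight clusters.
For images we treat only independent points; an upper bound covering general
designs by our method would need a version of Lemma~\ref{lem:once} in higher
dimensions.

\end{document}
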